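# The conditioned spectral density of sparse random matrices detects localization at the wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Erdős–Rényi matrices with Gaussian weights and fixed mean degree, conditioned to have a fraction $k\in(1/2,1)$ of their eigenvalues below a wall $x>0$. We prove that their subsequential local limits almost surely solve the replica-symmetric cavity equation, with a finite multiplier $y$. At the wall we obtain two exact laws. (i) The density of localized states jumps by the factor $e^y$, whereas the density of extended states does not jump. (ii) For atypical $k$, the finite-size density at the wall converges, along the same subsequences, to explicit values. These agree with the limiting density if and only if the wall is localized in the conditioned ensemble. Both phases occur. For large mean degree and small $x$, raising $k$ destroys the absolutely continuous spectrum before $k$ reaches one. Uniqueness of the local limit is neither assumed nor proved.

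---

The mean spectral density of a disordered system says little about its eigenvectors. For smooth disorder it neither vanishes nor diverges at a mobility edge [1]. On random trees it can have an absolutely continuous part when almost no sample has one [2]. Localization is therefore usually diagnosed from eigenvectors or from correlations between levels.

Rare samples offer another probe. The *conditioned spectral density* (CSD) is the eigenvalue density of those matrices that have a prescribed fraction of eigenvalues below a wall $x$. In Gaussian invariant ensembles, the constraint opens a gap on one side of the wall and produces a divergence on the other [3]. Pérez Castillo and Metz [4] computed the CSD of sparse matrices under a replica-symmetric ansatz. They found neither effect, and attributed this to weak or absent level repulsion. They also reported finite-size distortions near the wall and suggested transitions at atypical $k$, such as the loss of the continuous spectrum.

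A sparse matrix, however, can have both localized and extended states. Replica studies of counting statistics [5] raise the question of how each kind responds to a wall. Recent treatments still rely on replicas [6]. Rigorous work covers large deviations of local graph statistics [7], spectral large deviations at diverging degree [8], and Gibbs conditioning on local observables [9]. The theory of extended states on trees [10–12] treats independent disorder. Conditioning destroys that independence, and it does so precisely at the energy one wants to examine.

In this Letter we answer the question for the weighted Erdős–Rényi ensemble of Ref. [4], at every mean degree and with the exact constraint. The results are stated here and proved in the Supplemental Information.

Let $M$ be an $N\times N$ symmetric matrix with zero diagonal and entries $M_{ij}=c_{ij}J_{ij}$. For $i<j$ the variables are independent, $c_{ij}$ is Bernoulli with mean $c/N$, and $J_{ij}$ is centered Gaussian with variance $1/c$. Fix $c>0$ and $x>0$; negative walls follow from $M\to-M$. Let $\mathcal I$ be the number of eigenvalues below $x$, and put $Z_j=\mathbb P(\mathcal I=j)$. Without conditioning, $\mathcal I/N$ tends to a constant $k_{\rm typ}\in(1/2,1)$. We condition on
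$$
\mathcal I=m,\qquad m/N\to k\in(1/2,1).
$$

Let $\Lambda_N$ be the law of the weighted graph seen from a uniformly chosen root $o$, in the topology of local convergence. We show that the conditional distributions of $\Lambda_N$ are tight. **Throughout, $\nu$ is their limit along any subsequence, and statements about a *conditioned state* $Q$ hold for $\nu$-almost every $Q$.** Such a $Q$ is a law on rooted weighted trees $T$.

Write $\mu_T$ for the spectral measure at the root, and set
$$
G(z)=\int\frac{\mu_T(d\lambda)}{\lambda-z},\qquad \rho_Q=\mathbb E_Q\,\mu_T .
$$
Along the subsequence, the CSD converges weakly to $\int\rho_Q\,d\nu$. Let $Q^+$ be the law obtained by joining a new root to a Poisson$(c)$ number of independent $Q$-trees, using independent Gaussian weights of variance $1/c$.

We call an energy $E>0$:

- *localized* if almost surely $(M-E)\phi=\delta_o$ has a solution $\phi\in\ell^2(T)$;
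- *extended* if infinite trees have positive probability and $\operatorname{Im}G(E+i0)>0$ almost surely on them.

Both notions refer to the state $Q$.

**Theorem 1 (cavity equation).** *Let $Q$ be a conditioned state. For every $E>0$, the limit $\Gamma(E)=G(E+i0)\neq0$ exists in probability. There is a unique $y=y(Q)\in\mathbb R$ such that*
$$
\frac{dQ}{dQ^+}=\frac{e^{y\xi}}{\mathcal N},\qquad \xi=\frac1\pi\arg\Gamma(x)\in[0,1],\tag{1}
$$
*where $\mathcal N$ is a normalization. The sign of $y$ is that of $k-k_{\rm typ}$.*

*Every $E>0$ is either localized or extended, and the extended energies form an open set. Almost surely, $\mu_T$ is pure point on the localized energies. If $T$ is infinite, $\mu_T$ is equivalent to Lebesgue measure on the extended energies.*

The joint law of $\Gamma(x)$ and $G(z)$ under Eq. (1) obeys the self-consistency equation of Ref. [4], with $y_\star=-y$ and no regularization of the wall.

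For a measure $\rho$, define $\rho(x^+)=\lim_{s\downarrow0}s^{-1}\rho((x,x+s))$, and define $\rho(x^-)$ in the same way. Split $\rho_Q=\rho^{\rm fin}+\rho^{\rm inf}$ according to whether $T$ is finite or infinite.

**Theorem 2 (jump at the wall).** *In a conditioned state, $\rho_Q$ has a density bounded by $C/|\lambda|$ on $\lambda\ne0$, and $\rho^{\rm fin}(x^-)=e^y\rho^{\rm fin}(x^+)>0$. If infinite trees occur, then $\rho^{\rm inf}(x^\pm)$ exist and are positive, and*
$$
\frac{\rho^{\rm inf}(x^-)}{\rho^{\rm inf}(x^+)}=\begin{cases}e^y&\text{if $x$ is localized},\\ 1&\text{if $x$ is extended}.\end{cases}
$$
*In all cases,*
$$
\rho_Q(x^+)=\rho_{\rm ext}+\rho_{\rm loc},\qquad \rho_Q(x^-)=\rho_{\rm ext}+e^y\rho_{\rm loc},\tag{2}
$$
*where $\rho_{\rm ext}=\pi^{-1}\mathbb E_Q\operatorname{Im}\Gamma(x)$, and $\rho_{\rm loc}>0$ is the contribution of the trees with real $\Gamma(x)$.*

Thus neither phase produces a gap or a divergence. For $k\neq k_{\rm typ}$, the jump divided by $e^y-1$ is exactly the density of localized states just above the wall. We also prove that $Z_{m+1}/Z_m\to\int e^{-y}d\nu$. Whenever $\nu$ is a point mass, eigenvalue counts alone therefore determine $\rho_{\rm loc}$ and $\rho_{\rm ext}$.

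Now take the limits in the opposite order. Let $\rho_N$ be the mean empirical spectral measure of $M$ given $\mathcal I=m$.

**Theorem 3 (contact values).** *If $k\ne k_{\rm typ}$, then along the subsequence defining $\nu$,*
$$
\begin{aligned}
\rho_N(x^+)&\to\int\Big[\frac{y}{e^y-1}\,\rho_{\rm ext}+\rho_{\rm loc}\Big]d\nu,\\
\rho_N(x^-)&\to\int\Big[\frac{y}{1-e^{-y}}\,\rho_{\rm ext}+e^y\rho_{\rm loc}\Big]d\nu .
\end{aligned}\tag{3}
$$
*Hence approaching the wall commutes with $N\to\infty$ if and only if $x$ is localized for $\nu$-almost every $Q$.*

At an extended wall, the finite-size density keeps an excess of order one on the crowded side and a deficit on the other side. Neither is visible in the limiting CSD. Behind Eq. (3) lies an equation of state for the pressure $\Pi=\lim N^{-1}\partial_x\ln Z_m$. This pressure is the $\nu$-average of
$$
\Pi(Q)=(e^y-1)\rho_{\rm loc}+y\,\rho_{\rm ext}.\tag{4}
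$$
The first term has the form of an ideal gas, and the second that of an incompressible fluid. The relation between pressure and density at a wall is analogous to the contact theorem for classical fluids [13].

Finally, all these cases occur, and conditioning can change the phase.

**Theorem 4 (phases).**

*(a) There is $c_0$ such that, for $c\ge c_0$ and $0<x\le1$, the wall is extended for all $k$ close enough to $k_{\rm typ}$.*

*(b) For $c>1$ and $x$ large enough, infinite trees occur and the wall is localized for all $k$ close enough to $k_{\rm typ}$.*

*(c) For any $c$ and $x$ small enough, all trees are finite for all $k<1$ close enough to $1$. The spectrum is then pure point.*

For large $c$ and small $x$, parts (a) and (c) show that the absolutely continuous spectrum survives weak conditioning and disappears before $k=1$. This is a transition of the kind suggested in Ref. [4]. We do not prove that it takes place at a single critical value.

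In summary, a wall separates localized from extended states through a one-point eigenvalue density. Our proofs use the Gaussian weights, so they do not cover the discrete Wishart ensemble of Ref. [4]. It also remains open whether the conditioned state is unique, and what profile connects Eqs. (2) and (3).

---

# Supplemental Information

## S1. Trees and spectral averaging

A law on rooted graphs, possibly with marks, is *unimodular* if it satisfies the mass transport principle
$$
\mathbb E\sum_vF(T,o,v)=\mathbb E\sum_vF(T,v,o)\qquad(F\ge0).
$$
Every $\Lambda_N$ is unimodular, and weak limits preserve this property [14]. We use two known facts.

**Tightness.** Without weights, $\Lambda_N$ obeys a large deviation principle at speed $N$ with a good rate function. The rate is infinite outside unimodular laws on trees [7, Theorems 1.2 and 1.8]. Hence, under any probability bounded by $e^{CN}\mathbb P$, the sequence $\Lambda_N$ is tight and its limits live on trees.

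This remains true with weights. An exponential moment bound gives $\sum_eJ_e^2=O(N)$ in expectation under any such probability, so few vertices touch a large weight. Moreover, the $R$-neighborhood of a vertex set $A$ has size at most $L|A|+\#\{v:|B_{2R}(v)|>L\}$. The mass transport version of this bound shows that marks which are tight at the root are tight on every ball.

**Self-adjointness.** Under a unimodular law, $M$ is almost surely essentially self-adjoint on finitely supported vectors. This holds because its closure is a symmetric operator affiliated with a finite von Neumann algebra [14, 15]. Cutting or adding finitely many edges preserves the property. At such graphs, strong resolvent convergence makes the entries $G_{uv}(z)$ of $(M-z)^{-1}$ continuous in the local topology, for $\eta=\operatorname{Im}z>0$.

For a directed edge $e=(u\to v)$ of a tree, let $T_e$ be the branch beyond $u$, rooted at $v$. Let $G_e$ be its root Green function. The Schur and Ward identities read
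$$
G_{oo}=\frac{-1}{z+\sum_{e\text{ out of }o}J_e^2G_e},\qquad G_{ov}=G_{oo}\psi_v,\qquad \operatorname{Im}G_{oo}=\eta\sum_v|G_{ov}|^2,\tag{S1}
$$
where $\psi_v=\prod(-J_eG_e)$ along the path from $o$ to $v$. They also hold in every branch.

Let $\ell$ be the degree of the root, and let $r=\sum_{i\le\ell}J_i^2$. Under $Q^+$, given $\ell\ge1$, the variable $r$ has density $\gamma_\ell(r)\propto r^{\ell/2-1}e^{-cr/2}$. It is independent of the branches and of $\sigma(z)=r^{-1}\sum_iJ_i^2G_i(z)$. With $\zeta=-z/\sigma$,
$$
\int\frac{\lambda\,\mu_T(d\lambda)}{\lambda-z}=1+zG(z)=\frac{r}{r-\zeta(z)}.\tag{S2}
$$
Spectral measures at vertices of a tree are symmetric. It follows that $\operatorname{Im}\zeta>0$ in the open first quadrant.

Since $\ln r$ has density at most $C\sqrt\ell$,
$$
\mathbb P(|1-wr|\le\epsilon\mid\ell)\le C\sqrt\ell\,\epsilon\qquad(w\in\mathbb C,\ \epsilon\le1/2).\tag{S3}
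$$
This bounds the tail of $zG=-1/(1-r/\zeta)$.

Call a unimodular law $Q$ on trees *$K$-regular* if
$$
K^{-1-\ell}\,Q^+\le Q\le K^{1+\ell}\,Q^+ .
$$
This property passes to weak limits. For $K$-regular $Q$,
$$
\mathbb E_Q\big[(1+\ell)(1+r)^2\operatorname{Im}G(z)\big]\le C/|z|,\qquad C=C(c,K).\tag{S4}
$$
Indeed, $r(1+r)^2\gamma_\ell(r)$, extended by zero, is integrable and $\frac12$-Hölder, with norms polynomial in $\ell$. Its Cauchy transform is therefore bounded by a polynomial in $\ell$. Bound $Q$ by $K^{1+\ell}Q^+$ and integrate Eq. (S2) over $r$. In particular, $\rho_Q$ has density at most $C/|\lambda|$ away from zero.

## S2. Green functions on the real axis

**Proposition S1.** *Let $Q_n\to Q$ be $K$-regular laws, and let $z_n\to E>0$ with $\eta_n=\operatorname{Im}z_n>0$. Then $\Gamma(E)=G(E+i0)\ne0$ exists in $Q$-probability. The law of $(T,G(z_n))$ under $Q_n$ converges to that of $(T,\Gamma(E))$ under $Q$. The energy $E$ is localized or extended. In the localized case, and always on finite trees, almost surely*
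$$
G(z)=\Gamma(E)+(z-E)\big(G'(E)+o(1)\big),\qquad 0<G'(E)<\infty,\tag{S5}
$$
*as $z\to E$ nontangentially.*

Step 3 below adapts the trifurcation idea of Burton and Keane [16]. Step 4 draws on hyperbolic contraction [17] and on conserved currents on trees [18].

*Proof.* **Step 1: limiting marks.** Mark the vertices by $G_{uu}(z_n)$ and the directed edges by $G_e(z_n)$. By Eqs. (S1) and (S3) and regularity, these marks and their reciprocals are tight. A subsequence converges to a unimodular tree with nonzero marks $\Gamma_u,\Gamma_e$ in the closed upper half-plane. Write $\Gamma=\Gamma_o$.

The marks obey the Schur recursion at $E$, and they obey Eq. (S4) by Fatou's lemma. Regularity also passes to the limit if we keep only the marks pointing away from the root. Thus, up to equivalence of measures, the root has a Poisson number of independent marked branches with independent Gaussian weights. The same applies to the further marks added below.

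It suffices to prove the dichotomy and Eq. (S5), and to show that $G(E+i\eta)\to\Gamma$ in probability on the limiting tree. This identifies $\Gamma$ independently of the subsequence.

**Step 2: a zero–one law.** Call a property *hereditary* if a marked tree has it exactly when one of the branches at its root has it. We claim that a hereditary property of positive probability holds for almost every infinite tree.

Suppose not. With positive probability the root then has three branches: two with the property, and an infinite one without it. Let $W$ be the set of vertices with at least two outgoing branches that have the property. Then $o\in W$, and $W$ misses the third branch. Let each vertex send unit mass to its nearest point of $W$, when that point is unique. The root receives infinite mass, which contradicts mass transport.

The property $\operatorname{Im}\Gamma>0$ is hereditary and fails on finite trees. So either all marks are real, or $\operatorname{Im}\Gamma>0$ exactly on the infinite trees and these occur.

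**Step 3: real marks.** Form $\psi$ from the limiting marks and put $\phi=\Gamma\psi$. Then $(M-E)\phi=\delta_o$. The property $\|\phi\|=\infty$ is hereditary. Suppose, for a contradiction, that infinite trees have probability $\theta>0$ and that $\|\phi\|=\infty$ on them.

Put $h=\operatorname{Im}G(z_n)$, and choose $t_n$ so that $\mathbb E_{Q_n}[h/(h+t_n)]=\theta/2$. Since $h\to0$ in probability, $t_n\to0$. By the Ward identity, $h/\eta_n\to\infty$ when the limiting tree is infinite, so $t_n/\eta_n\to\infty$.

Add the marks $\tilde h=\lim h/t_n\in[0,\infty]$ along a further subsequence. They satisfy
$$
\tilde h=\Gamma^2\sum_eJ_e^2\tilde h_e,\qquad \mathbb E\frac{\tilde h}{1+\tilde h}=\frac\theta2 .
$$
Both $\tilde h>0$ and $\tilde h=\infty$ are hereditary, so $0<\tilde h<\infty$ on infinite trees. Fix $L$ such that the open event
$$
U=\{|\Gamma|<L,\ 1/L<\tilde h<L\}
$$
contains infinite trees with positive probability. Let $U_n$ be the corresponding event for $G(z_n)$ and $h/t_n$.

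Now work at $z_n$, and put $Y_f=J_f^2\operatorname{Im}G_f$. Given a vertex $v$, sample two independent vertices from the distribution $u\mapsto\eta_n|G_{vu}|^2/\operatorname{Im}G_{vv}$. A branch $T_f$ at $o$ that does not contain $v$ has probability $|G_{vo}|^2Y_f/\operatorname{Im}G_{vv}$. The paths from $v$ to the two samples separate at no more than one vertex. Multiplying by $\operatorname{Im}G_{vv}$ and using mass transport gives
$$
\mathbb E_{Q_n}\sum_v\sum_{f\ne f'}\frac{|G_{ov}|^4\,Y_fY_{f'}}{\operatorname{Im}G_{vv}}\le\mathbb E_{Q_n}h\le C.\tag{S6}
$$
Here $f$ and $f'$ leave $o$, and their branches avoid $v$.

Restrict the left side to roots with four branches, where $T_1,T_2,T_3\in U_n$, the branch $T_4$ is a single vertex, and $E/(12L)\le J_i^2\le E/(6L)$ for $i\le3$. Then
$$
-1/G_{oo}=z_n+\sum_{i\le3}J_i^2G_i-J_4^2/z_n .
$$
The real part is $O(t_n)$ for $J_4$ in an interval of length comparable to $t_n$, inside a fixed compact set. The imaginary part is comparable to $t_n$. On that interval, $|G_{oo}|\asymp1/t_n$.

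For $v\in T_1$, the Schur formula gives $\operatorname{Im}G_{vv}\le|G^{T_1}_{vv}|+|G_{oo}||\psi_v|^2$. Take $f,f'$ to be the second and third edges, and use the lower regularity bound. After integrating out everything except $T_1$ and renaming it $T$, Eq. (S6) yields
$$
\mathbb E_{Q_n}\Big[1_{U_n}\sum_v\frac{|G_{ov}|^4}{t_n|G_{vv}|+|G_{ov}|^2}\Big]\le C .
$$
Fatou's lemma gives $\mathbb E[1_U\|\phi\|^2]<\infty$, a contradiction. Hence $\phi\in\ell^2$ almost surely, and $E$ is localized.

By essential self-adjointness, $\phi$ lies in the domain of $M$. Let $\mu_\phi$ be its spectral measure. Then $\mu_T=(\lambda-E)^2\mu_\phi$ and $\Gamma=\int(\lambda-E)\,d\mu_\phi$, so
$$
G(z)-\Gamma=(z-E)\int\frac{\lambda-E}{\lambda-z}\,\mu_\phi(d\lambda).
$$
Dominated convergence proves Eq. (S5). This last argument also applies to finite trees in the other case.

**Step 4: complex marks.** On the limiting tree put
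$$
a_e=J_e^2\Gamma_e,\qquad b_e=J_e^2G_e(E+i\eta),\qquad \delta_e=b_e-a_e,
$$
and let $A_e=\operatorname{Im}a_e$, $B_e=\operatorname{Im}b_e$. For $e=(u\to v)$ with reversal $\bar e$, define
$$
A^e=\sum_{f\ne e}A_f,\qquad B^e=\eta+\sum_{f\ne e}B_f,\qquad \delta^e=i\eta+\sum_{f\ne e}\delta_f,
$$
where $f$ runs over the edges leaving $u$. The recursions give
$$
A_{\bar e}=\frac{|a_{\bar e}|^2A^e}{J_e^2},\qquad \frac{|\delta_{\bar e}|^2}{B_{\bar e}}=\frac{|a_{\bar e}|^2|\delta^e|^2}{J_e^2B^e},\qquad \Gamma_ua_e=\Gamma_va_{\bar e}.
$$
Consequently the flow $\Phi_e=|\Gamma_u|^2A^e|\delta_e|^2/B_e$ satisfies $\Phi_{\bar e}=|\Gamma_u|^2A_e|\delta^e|^2/B^e$.

This flow is integrable. Let $r_u$ be the sum of squared weights at $u$. We have
$$
|\Gamma_u|^2A^e\le\operatorname{Im}\Gamma_u,\qquad |\Gamma_ua_e|^2A^e\le J_e^2\operatorname{Im}\Gamma_v,
$$
$$
|b_e|^2/B_e\le J_e^2/\eta,\qquad J_e^2/B_e\le(E+\eta+r_v/\eta)^2/\eta .
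$$
Thus $\Phi_e\le C_\eta\sum_{w\in\{u,v\}}(1+r_w)^2\operatorname{Im}\Gamma_w$, and Eq. (S4) applies.

Mass transport equates the expected outflow and inflow at the root. Rearranging gives
$$
\mathbb E\Big[|\Gamma|^2\sum_eA_eD_e\Big]=\eta\,\mathbb E\operatorname{Im}\Gamma,\tag{S7}
$$
where, with $\kappa=\delta^e/B^e$,
$$
D_e=\eta+\sum_{f\ne e}\frac{|\delta_f|^2}{B_f}-\frac{|\delta^e|^2}{B^e}=\eta|i-\kappa|^2+\sum_{f\ne e}\frac{|\delta_f-\kappa B_f|^2}{B_f}.
$$

Consider a root with exactly three branches, all infinite, and let $e$ be the third edge. Since $A_e>0$ and the $b_f$ are tight, Eq. (S7) gives $\delta_f-\kappa B_f\to0$ in probability for $f=1,2$, as $\eta\to0$. Hence $\operatorname{Im}(\delta_1\overline{\delta_2})\to0$.

Let $\Gamma'$ be any joint subsequential limit of the marks $G(E+i\eta)$, and put $\Delta=\Gamma'-\Gamma$. The values of $\Delta$ on two independent infinite trees are almost surely collinear over $\mathbb R$. So on infinite trees $\Delta$ lies on a fixed real line through the origin. For a root with a single, infinite branch,
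$$
\Delta=\frac{J^2\Delta_1}{(E+J^2\Gamma_1)(E+J^2\Gamma_1')}.
$$
If $\Delta_1\ne0$, the denominator must be real for almost every $J$. This is impossible, because $\operatorname{Im}(\Gamma_1+\Gamma'_1)>0$. Therefore $\Delta=0$, and $E$ is extended. ∎

**Spectral type.** Take $Q_n=Q$. Then $G(z)\to\Gamma(E)$ in probability along any approach to $E$ from the upper half-plane. Hence $\Gamma(E)$ is continuous in probability, and the extended energies form an open set.

The rest is the Simon–Wolff argument [19]. Work under the equivalent law $Q^+$, and condition on everything except $r$. The $r$-average of $\mu_T$ is absolutely continuous on $(0,\infty)$. A Lebesgue-null subset that does not depend on $r$ is therefore $\mu_T$-null for almost every $r$. By Eq. (S2), the singular part of $\mu_T$ is carried by $\{\lambda:\zeta(\lambda+i0)=r\}$. By Fubini's theorem, the following holds outside such a null set.

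- At extended $\lambda$, on infinite trees, $\zeta(\lambda+i0)$ is not real. There is no singular part, and the density is positive.
- At localized $\lambda$, $\zeta$ has a real boundary value and a finite nontangential derivative. There is no absolutely continuous part, and every solution of $\zeta(\lambda+i0)=r$ is an atom.

## S3. The cost of changing the index

The unconditioned local limit is the weighted Poisson Galton–Watson tree, which is $1$-regular. Its mean spectral measure has no atom at $x$, so $\mathcal I/N\to k_{\rm typ}$. Deviations have exponentially small probability, by the bounded differences inequality [20] applied to the rows. Symmetry and the presence of isolated edges give $1/2<k_{\rm typ}<1$.

For $j\ge N/2$, consider graphs made of isolated vertices and $N-j$ isolated edges with $|J|>x$. They have index $j$, and counting them gives
$$
Z_j\ge e^{-CN}.\tag{S8}
$$
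This proves tightness of the conditioned laws.

The ratio of two consecutive leading principal minors of $M-x$ has the form $-x(1-wr)$. Here $r$ is the squared norm of the new row, and $w$ is independent of $r$ given the number of nonzero entries in that row. Equation (S3) therefore gives $\mathbb E|\det(M-x)|^{-1/2}\le C^N$.

By Jensen's inequality, Eq. (S8), and the bound on $\sum_eJ_e^2$, the conditional mean of $N^{-1}\sum_i\big|\ln|\lambda_i-x|\big|$ is bounded. Hence conditioned states satisfy
$$
\rho_Q(\{x\})=0,\qquad \rho_Q((-\infty,x))=k .\tag{S9}
$$

**Lemma S2.** *For $\delta>0$ there is $C$ such that $Z_{j\pm1}\ge Z_j/C$ for all large $N$ and all $j/N\in[\frac12+\delta,1-\delta]$.*

*Proof.* It suffices to bound these ratios along a sequence for which $j/N\to k$ and $\Lambda_N$ converges in conditional law. By Eq. (S9) and symmetry, $\rho_Q$ charges both $(x,\infty)$ and $[0,x)$.

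Let $f$ be a vector, and put $h=(M-x)f$. Let $W$ be positive definite on a vertex set $B\supset\operatorname{supp}h$, and zero elsewhere. Suppose that
$$
\pm\langle f,(M-x)f\rangle>\langle h,W^{-1}h\rangle .\tag{S10}
$$
Then $\pm W^{1/2}(M-x)^{-1}W^{1/2}$ has an eigenvalue above one. So $M-x\mp tW$ is singular for some $t\in(0,1)$, and an eigenvalue crosses zero. For the upper sign, $M-x-W$ has more negative eigenvalues than $M-x$. For the lower sign, $M-x+W$ has fewer. For finitely supported $f$, condition (S10) is local and open.

*Raising the index.* On a tree with $\mu_T((x,\infty))>0$, the upper sign holds for some finitely supported $f$, with $W=s1_B$, $B$ a ball and $s$ large. Multiply the rows and columns of $M$ in $B$ by $\sqrt{x/(x+s)}$. The resulting matrix, minus $x$, is congruent to $M-x-W$. The index therefore increases.

*Lowering the index.* Take two disjoint trees with roots $o,o'$ whose spectral measures charge $[0,x)$. Let $f=-1_{[0,x)}(M)(\delta_o+\delta_{o'})$. Then $h_o,h_{o'}>0$, and
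$$
\langle f,(M-x)f\rangle+\frac{\|h\|^2}{x}=\frac1x\int\lambda(\lambda-x)\,\mu_f(d\lambda)\le0 .
$$
For $W=x+J(\delta_o\delta_{o'}^T+\delta_{o'}\delta_o^T)$,
$$
\langle h,W^{-1}h\rangle=\|h\|^2/x-2Jh_oh_{o'}/x^2+O(J^2).
$$
So the lower sign in Eq. (S10) holds for $J$ in a compact interval of small positive numbers. It persists when $f$ is replaced by a finitely supported approximation, and $x$ in $W$ by $(x-\epsilon)1_B$, where $B$ is a union of two balls. Thus the index decreases if we add the edge $oo'$ with weight $J$ and multiply the rows and columns in $B$ by $\sqrt{x/\epsilon}$.

*Counting.* Fix the radii, $s$, $\epsilon$, the interval for $J$, and bounds on the number and weights of the edges touching $B$. They can be chosen so that each construction is available at $o=1$, $o'=2$ with conditional probability bounded below.

Perform the edge addition and the vertex scalings one at a time. Each changes the index by at most one, so one of boundedly many intermediate matrices has index exactly $j\pm1$. On the events considered, the scalings change probabilities by bounded factors. This gives $Z_j\le CZ_{j+1}$. Adding the edge costs a factor of order $1/N$, so for some fixed $L$,
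$$
Z_j/N\le C\,\mathbb P(\mathcal I=j-1,\ 1\sim2,\ \deg1\le L)\le CLZ_{j-1}/(N-1).
$$
The last step uses exchangeability. ∎

Together with Eq. (S8), the lemma gives a constant $C_0$, locally uniform in $k$, such that
$$
Z_j\le e^{C_0|j-m|}Z_m\qquad\text{for all }j .\tag{S11}
$$

## S4. Derivation of the cavity equation

Fix $Q$ in the support of $\nu$ satisfying Eq. (S9). We approximate it by states with a smooth wall, using a standard penalization device.

Choose a convergence-determining sequence of bounded continuous functions $F_i$ of rooted graphs. Each $F_i$ depends on a ball and vanishes when that ball exceeds some size. For fixed $n$ and $\eta$, set
$$
k_\eta(\Lambda)=\frac1\pi\int\arg\frac1{\lambda-x-i\eta}\,\rho_\Lambda(d\lambda),\qquad d(\Lambda)^2=\sum_{i\le n}(\Lambda F_i-QF_i)^2,
$$
$$
V(\Lambda)=C_0\sqrt{(k_\eta(\Lambda)-k)^2+\eta^2}+d(\Lambda)^2 .
$$
Let $\tilde{\mathbb P}\propto e^{-NV(\Lambda_N)}\mathbb P$. Let $\tilde Q$ be a limit in law of $\Lambda_N$ under $\tilde{\mathbb P}$, along a further subsequence of the one defining $\nu$.

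**The equation for $\tilde Q$.** Delete the edges at a vertex $o$ of degree $\ell$. Call the new matrix $M'$ and its empirical law $\Lambda'$. By Cramer's rule,
$$
N\big(k_\eta(\Lambda_N)-k_\eta(\Lambda')\big)=\xi_\eta+\text{const},\qquad \xi_\eta=\frac1\pi\arg G_{oo}(x+i\eta).
$$
Also $N|\Lambda_NF_i-\Lambda'F_i|\le C_i\ell$. Indeed, any other vertex at which $F_i$ changes is joined to a neighbor of $o$ by a path of bounded length through vertices of bounded degree.

Given $M'$, the row of $o$ therefore has a density proportional to $\exp(y\xi_\eta+\mathcal R)$ with respect to its original law. Here $y=-\partial V/\partial k_\eta$ is evaluated at $\Lambda'$, so $|y|\le C_0$. The remainder satisfies $|\mathcal R|\le C_n\ell\,d(\Lambda')+o(1)$ for fixed $\ell$, and it is always $O(1+\ell)$. Under the original law of the row, the graph rooted at $o$ converges to $\tilde Q^+$ whenever $\Lambda'\to\tilde Q$.

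For bounded continuous $\chi,F\ge0$, exchangeability gives
$$
\tilde{\mathbb E}[\chi(\Lambda_N)\,\Lambda_NF]=\tilde{\mathbb E}[\chi(\Lambda')F(M,o)]+o(1).
$$
Condition on $M'$ and pass to the limit. Since $\chi$ is arbitrary, almost surely
$$
e^{-\epsilon(1+\ell)}\le\frac{\mathbb E_{\tilde Q^+}e^{y\xi_\eta}}{e^{y\xi_\eta}}\,\frac{d\tilde Q}{d\tilde Q^+}\le e^{\epsilon(1+\ell)},\qquad \epsilon=C_n'\,d(\tilde Q),\tag{S12}
$$
with $|y|\le C_0$ and $C_n'$ independent of $\eta$.

In particular, $\tilde Q$ is regular with a constant independent of $\eta$. By Eq. (S4), there are numbers $\epsilon_\eta\to0$ such that $|k_\eta(\Lambda_N)-\mathcal I/N|\le\epsilon_\eta$ with $\tilde{\mathbb P}$-probability tending to one.

**$\tilde Q$ is close to $Q$.** Since $Q$ is in the support of $\nu$,
$$
\mathbb E\,e^{-NV(\Lambda_N)}\ge Z_m\,e^{-NV(Q)-o(N)} .
$$
On the event where $|k_\eta-\mathcal I/N|\le\epsilon_\eta$ and $d^2\ge u$, we have
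$$
NV\ge C_0|\mathcal I-m|+N(u-C_0\epsilon_\eta)-o(N).
$$
By Eq. (S11), this event has $\tilde{\mathbb P}$-probability at most $\exp\big(N[V(Q)+C_0\epsilon_\eta-u]+o(N)\big)$. Hence almost surely
$$
d(\tilde Q)^2\le V(Q)+C_0\epsilon_\eta .
$$
By Eq. (S9), the right side tends to zero with $\eta$.

**Removing the smoothing.** For each $n$, choose $\eta_n\le1/n$ and a realization $Q_n$ of $\tilde Q$ with $d,\epsilon\le1/n$. Then $Q_n\to Q$, and these laws are all $e^{C_0+1}$-regular. Along a subsequence their multipliers converge to some $y$.

Proposition S1 lets us pass to the limit in Eq. (S12). We obtain $Q^+=\mathcal Ne^{-y\xi}Q$, which is Eq. (1), with $|y|\le C_0$. The multiplier is unique because $\xi$ is not constant. This proves Theorem 1 except for the sign of $y$, which is settled in Sec. S6.

## S5. The jump at the wall

The density bound in Theorem 2 is Eq. (S4). Under $Q^+$, condition on everything except $r$, with $\ell\geq1$. Almost surely $\sigma(x+i0)\ne0$, so $\zeta_0=\zeta(x+i0)$ is finite and nonzero. Define
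$$
\xi(r)=\frac1\pi\arg\frac{\zeta_0}{r-\zeta_0},\qquad q(r)=\mathcal N^{-1}r\gamma_\ell(r)e^{y\xi(r)}1_{r>0}.
$$
Let $\hat q$ be the Poisson extension of $q$ to the upper half-plane. By Eqs. (1) and (S2),
$$
\frac1\pi\operatorname{Im}\int\frac{\lambda\,\rho_Q(d\lambda)}{\lambda-z}=\mathbb E_{Q^+}\big[\hat q(\zeta(z));\,\ell\ge1\big]\tag{S13}
$$
in the first quadrant. The same identity holds separately for finite and infinite trees. Put $z=x+sw$ with $\operatorname{Im}w>0$, and let $s\downarrow0$. Since $q\le C\sqrt\ell$, dominated convergence applies.

If $x$ is extended and $T$ is infinite, then $\zeta(z)\to\zeta_0$ in probability, with $\operatorname{Im}\zeta_0>0$. These trees contribute the limit $x\rho_{\rm ext}$, which does not depend on $w$.

In all other cases $\zeta_0$ is real. If $\zeta_0<0$, the limit is zero. If $\zeta_0>0$, then $\xi(r)=1_{r<\zeta_0}$, and Eq. (S5) gives
$$
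\zeta(z)=\zeta_0+sw(\zeta'+o(1)),\qquad \zeta'=\zeta_0/x+x\sigma'/\sigma^2>0 .
$$
So $\zeta(z)$ approaches the jump of $q$ at the angle $\arg w$. These trees contribute
$$
x\rho_{\rm loc}\Big[1+(e^y-1)\frac{\arg w}{\pi}\Big],\qquad \rho_{\rm loc}=\frac{\mathbb E_{Q^+}[\zeta_0\gamma_\ell(\zeta_0);\,\zeta_0\in(0,\infty)]}{x\mathcal N}.
$$

The left side of Eq. (S13) is the Poisson integral, at $w$, of $t\mapsto(x+st)\rho_Q(x+st)$. These functions are uniformly bounded, and bounded functions are determined by their Poisson integrals. They therefore converge weak-$*$ to
$$
x\rho_{\rm ext}+x\rho_{\rm loc}\,(e^y1_{t<0}+1_{t>0}).
$$
Testing against $1_{(0,1)}$ and $1_{(-1,0)}$ proves Eq. (2) and its versions for finite and infinite trees.

For positivity, a root joined to a single leaf has $\zeta_0=x^2>0$. In the localized case, $\zeta_0$ stays positive if we also attach an infinite branch by a small weight. This proves Theorem 2. ∎

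## S6. The multiplier and the contact values

**Isolated edges measure $y$.** Let $\alpha_<(Q)$ be the probability that $T$ is a single edge with $|J|<x$, divided by the Gaussian probability of $|J|<x$. Define $\alpha_>$ in the same way for $|J|>x$. These trees have $\xi=1$ and $\xi=0$, respectively. By Eq. (1),
$$
\alpha_<=e^y\alpha_>,\qquad \alpha_>=c\,e^{y-2c}/\mathcal N^2 .\tag{S14}
$$

By Lemma S2, we may pass to a further subsequence with the following property. For every $j\in\mathbb Z$, the measure $Z_m^{-1}\mathbb P(\Lambda_N\in\cdot\,,\ \mathcal I=m+j)$ converges to a finite measure $\nu_j$. Equation (1) holds $\nu_j$-almost everywhere.

Changing an isolated edge from $|J|>x$ to $|J|<x$ raises the index by one and changes $\Lambda_N$ negligibly. Hence $\alpha_<\nu_{j+1}=\alpha_>\nu_j$, and so
$$
\nu_j=e^{-jy}\nu .\tag{S15}
$$

**The sign of $y$.** Let $A$ be $\{\mathcal I\ge j\}$ or its complement. Let $p_v$ be its conditional probability given all the independent blocks $(M_{uw})_{w<u}$ with $u\ne v$. Subadditivity of entropy [20] states that
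$$
\mathbb P(A)\ln\frac1{\mathbb P(A)}\le\sum_v\mathbb E\Big[p_v\ln\frac1{p_v}\Big].
$$
By interlacing, $0<p_v<1$ forces the minor without $v$ to have index $j-1$. That event has probability at most $CZ_j$, since making $v$ isolated then gives index $j$. So the right side is at most $CNZ_j$.

If $k>k_{\rm typ}$, exponential concentration now gives $\mathbb P(\mathcal I\ge j)\le CZ_j$ for all $j\ge m$. If $k<k_{\rm typ}$, it gives $\mathbb P(\mathcal I<j)\le CZ_j$ for all $j\le m$. Iterating, there is $a>0$ such that
$$
Z_{m\pm j}\le Ce^{-aj}Z_m\quad(j\ge0),\qquad \pm=\operatorname{sign}(k-k_{\rm typ}).\tag{S16}
$$
By Eq. (S15), $\pm y\ge a$ almost surely.

Near $k_{\rm typ}$, Eq. (S11) gives $Z_m\ge\exp(-C_0|k-k_{\rm typ}|N-o(N))$. Given the graph, the weights of isolated edges are independent. Hoeffding's inequality therefore gives $\mathbb P(|\alpha_<-\alpha_>|(\Lambda_N)>u)\le2e^{-a'u^2N}$ for some $a'>0$. With Eq. (S14) and $|y|\le C_0$, we conclude that
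$$
|y|\le C|k-k_{\rm typ}|^{1/2}.\tag{S17}
$$
This completes the proof of Theorem 1. ∎

**The pressure.** Define $\Pi(Q)=\mathbb E_Q[\ell-cr]/(2x)$. Since $(r\gamma_\ell)'=\frac12(\ell-cr)\gamma_\ell$,
$$
x\Pi(Q)=\mathcal N^{-1}\,\mathbb E_{Q^+}\int(r\gamma_\ell)'\,e^{y\xi(r)}dr .
$$
The integral equals $(e^y-1)\zeta_0\gamma_\ell(\zeta_0)$ if $\zeta_0>0$, and zero if $\zeta_0<0$. If $\zeta_0$ is not real, then $\xi'(r)=-\pi^{-1}\operatorname{Im}(r-\zeta_0)^{-1}$, and integration by parts gives $\mathcal Ny\,\hat q(\zeta_0)$. This proves Eq. (4).

**Proof of Theorem 3.** We first note that the nonzero eigenvalues are almost surely simple. For a fixed graph, let $R$ be the maximal rank over all weights. A nonzero principal minor of order $R$ yields disjoint edges and odd cycles covering $R$ vertices. Suitable weights on these give $R$ distinct nonzero eigenvalues; on an odd cycle, perturb a maximum matching with distinct positive weights. Hence the discriminant of $\det(\lambda-M)/\lambda^{N-R}$ is a nonzero polynomial in the weights.

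Write $M=t\hat M$ with $t^2=\sum_eJ_e^2$. Given a nonempty graph, $\ln t$ has a bounded density and is independent of $\hat M$. By simplicity and dominated convergence, the probability of two eigenvalues in $(x-s,x+s)$ is $o(s)$ at fixed $N$. Therefore, with $\omega_j=\partial_x\mathbb P(\mathcal I\ge j)$,
$$
\rho_N(x^+)=\frac{\omega_{m+1}}{NZ_m},\qquad \rho_N(x^-)=\frac{\omega_m}{NZ_m}.
$$

Rescaling $x$ is equivalent to rescaling all the weights. Differentiating the Gaussian density gives
$$
\frac{\omega_j}{N}=\mathbb E\Big[\frac{\ell-cr}{2x};\ \mathcal I\ge j\Big]=-\mathbb E\Big[\frac{\ell-cr}{2x};\ \mathcal I<j\Big].\tag{S18}
$$
The row of $o$ is independent of the complementary minor. Interlacing thus gives
$$
\mathbb E[(1+\ell+r)^2;\ \mathcal I=j]\le C(Z_j+Z_{j+1}).
$$
This bound supplies uniform integrability. By Eq. (S15),
$$
Z_m^{-1}\,\mathbb E\Big[\frac{\ell-cr}{2x};\ \mathcal I=m+j\Big]\to\int e^{-jy}\,\Pi\,d\nu .
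$$
For $j=0$ the left side is $N^{-1}\partial_x\ln Z_m$.

Use the first form of Eq. (S18) if $k>k_{\rm typ}$, and the second form otherwise. By Eq. (S16), we may sum the limits over $j$. In both cases the geometric series gives
$$
\rho_N(x^+)\to\int\frac{\Pi}{e^y-1}\,d\nu,\qquad \rho_N(x^-)\to\int\frac{e^y\,\Pi}{e^y-1}\,d\nu .
$$
These limits do not depend on the further subsequence. Substituting Eq. (4) gives Eq. (3).

Since $y$ has a fixed nonzero sign, Eq. (3) agrees with the $\nu$-average of Eq. (2) exactly when $\rho_{\rm ext}=0$ almost surely. ∎

## S7. Extended and localized phases

For parts (a) and (b) of Theorem 4, Eq. (S17) lets us take $|y|$ as small as needed. Equation (1) gives $e^{-|y|}Q^+\le Q\le e^{|y|}Q^+$. Assume $|y|\le1$.

**Part (a).** We perturb around the semicircle law, in the spirit of Ref. [12]. Let $z=x+i\eta$ with $0<x,\eta\le1$, and let $g$ be the root of $g^2+zg+1=0$ in the upper half-plane. There is an absolute constant $a\in(0,1)$ such that $\operatorname{Im}g\ge2a$, while the other root has imaginary part at most $-2a$. Put $L=10/a$ and $D(\eta)=\mathbb E_Q\min(|G-g|,1)$. We claim that for $c\ge c_0$,
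$$
D(\eta)\le a/2\ \Longrightarrow\ Q(|G|>L)\le c^{-2}\ \Longrightarrow\ D(\eta)\le a/4 .
$$

If $D\le a/2$, then $Q(\operatorname{Im}G\ge a)\ge1/2$. Under $Q^+$, the number of branches with $\operatorname{Im}G_i\ge a$ and $cJ_i^2\ge1$ is then Poisson with mean at least $0.15c$. It exceeds $c/10$ except with probability exponentially small in $c$. When it does, $|G|\le L$. This proves the first implication.

For the second, let $\bar G=\mathbb E_Q[G;|G|\le L]$. With $Q^+$-probability at least $1-1/c$, all branches have $|G_i|\le L$. The truncated sum $\sum_iJ_i^2G_i1_{|G_i|\le L}$ has mean $\bar G$ and variance at most $3L^2/c$. Hence $1/G+z+\bar G\to0$ in $Q$-probability as $c\to\infty$, uniformly in $z$ and $Q$.

Multiplying by $G1_{|G|\le L}$ and averaging gives $1+(z+\bar G)\bar G\to0$. Since $\operatorname{Im}\bar G\ge0$, we get $\bar G-g\to0$, and then $D\to0$. This proves the claim.

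The middle condition holds at $\eta=1$, and $D$ is continuous. Thus $D\le a/4$ on $(0,1]$, and $x$ is extended.

**Part (b).** Take also $|y|<\ln c$. The probability $\theta_n$ that $T$ reaches depth $n$ satisfies $\theta_{n+1}\ge e^{-|y|}(1-e^{-c\theta_n})$. So $\inf_n\theta_n>0$, and infinite trees occur.

For localization we use fractional moments [21]. Let
$$
u_n=\mathbb E_Q\sum_{\operatorname{dist}(o,v)=n}|G_{ov}(x+i\eta)|^{1/2}.
$$
By Eq. (S3) and Hölder's inequality, the $r$-average of $r^{1/4}|G_{oo}|^{1/2}$ is at most $C\ell x^{-1/2}$. Equation (S1) then gives $u_n\le C(c)x^{-1/2}u_{n-1}$, and $u_0$ is bounded uniformly in $\eta$. For large $x$, the sum $\sum_v|G_{ov}|^{1/2}$ is therefore tight. The Ward identity gives $\operatorname{Im}G\to0$, so $x$ is localized.

**Part (c).** For $k>k_{\rm typ}$ we have $y>0$ and $e^{y-c}\le\mathcal N\le e^y$. By Eq. (S14), isolated edges give
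$$
1-k\ge\tfrac12\,c\,e^{-2c-y}\,\mathbb P(|J|>x).
$$
Hence $y\to\infty$ as $k\to1$. Moreover,
$$
Q\le e^{c-y(1-\xi)}Q^+,\qquad\text{and so}\qquad Q(\operatorname{Re}\Gamma>0)\le e^{c-y/2}.
$$

Iterate the first bound along a path, using Poisson size-biasing at each step. The expected number of vertices at depth $3n$ is at most
$$
(ce^c)^{3n}\,\mathbb E\prod_{i<3n}e^{-y(1-\xi_i)}.
$$
This expectation is over a path $v_0,\dots,v_{3n}$ with independent Gaussian weights. Each $v_i$ with $i<3n$ carries a Poisson$(c)$ number of independent side branches of law $Q$, and $v_{3n}$ is the root of a $Q$-tree. The quantities $\xi_i$ and $\Gamma_i$ refer to the subtree at $v_i$.

Split the path into consecutive triples $v_i,v_{i+1},v_{i+2}$. Call a triple *good* if $|J_{v_iv_{i+1}}|>2x$ and all side branches at $v_i$ and $v_{i+1}$ have $\operatorname{Re}\Gamma\le0$. These events are independent.

In a good triple, at least one $\xi$ is at most $3/4$. Indeed, suppose that $\xi_{i+1},\xi_{i+2}>3/4$. Then $w=-1/\Gamma_{i+1}$ satisfies $0<\operatorname{Re}w\le x$ and $0\le\arg w<\pi/4$. Hence $\operatorname{Re}\Gamma_{i+1}\le-1/(2x)$, and
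$$
\operatorname{Re}(-1/\Gamma_i)\le x-J_{v_iv_{i+1}}^2/(2x)<0 .
$$
This gives $\xi_i<1/2$.

The expected number of vertices at depth $3n$ is thus at most
$$
\Big[(ce^c)^3\big(e^{-y/4}+\mathbb P(|J|\le2x)+2ce^{c-y/2}\big)\Big]^n .
$$
For $x$ small and then $y$ large, the bracket is less than one. All trees are then finite. ∎
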